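\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\spg}{\textsc{Shortest Path Game}}
\newcommand{\bspg}{\textsc{Budgeted Shortest Path Game}}
\newcommand{\opath}{\emph{spe}-path}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator*{\lexmin}{lexmin}

\title{On the Shortest Path Game with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Shortest Path Game of Darmann, Pferschy and Schauer, two selfish
players steer a common walk from a source to a destination, alternately
choosing an edge and paying for it. The game is kept finite by a ban on even
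cycles. We replace this ban by a budget $C$ for each player and ask how the
costs in the subgame perfect equilibrium can depend on $C$, when the graph and
its positive integer edge costs are fixed.

We give an exact answer. Up to finitely many exceptions, the sets of budgets
leading to a given outcome are precisely the sets generated in real time by
one-dimensional cellular automata. All of them occur on bipartite undirected
graphs with edge costs at most $350$. On one such graph, for every $C\ge 372$,
the first player pays less than the second if and only if $C$ is prime. We
deduce that, with $C$ in binary, the game is EXPTIME-complete on a single
fixed graph, and that it is undecidable whether the outcome on a given graph
converges as $C$ grows.

In contrast, the outcome is eventually periodic in $C$ if the players share
one budget, or if the graph is directed and its cycles are vertex-disjoint.
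\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $G$ be a directed or undirected graph with vertex set $V$, positive
integer costs $c(v,u)$, a starting vertex $s$ and a destination $t$. In \spg,
introduced by Darmann, Pferschy and Schauer~\cite{dps17}, two players $A$ and
$B$ build a walk from $s$ that ends on reaching $t$. They add one edge at a
time in alternation, beginning with $A$. Whoever adds an edge pays for it, and
each player minimizes the sum of its own payments.

Some rule must stop the players from circling forever, each hoping that the
other will pay for an expensive edge. In~\cite{dps17} every move has to keep
$t$ reachable (R1), and closed walks of even length are excluded (R2). The
introduction of that paper also mentions a second possibility, namely to bound
the total cost of each player. Given a \emph{budget}
$C\in\N=\{0,1,2,\dots\}$, we formalize it by the following rule, which
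replaces both (R1) and (R2).
\begin{quote}
\textbf{(RB)} A move is allowed if and only if the resulting walk can be
completed to a walk from $s$ to $t$ on which each player pays at most $C$.
\end{quote}
We call this game \bspg.

\begin{example}\label{ex:triangle}
Take the directed graph of \cite[Example~1]{dps17}. It consists of an arc
$(s,v)$ of cost $1$, an arc $(v,t)$ of cost $M\ge3$, and a triangle through
$v$ with unit costs. A player deciding in $v$ goes to $t$ exactly if it can
afford $M$ and the opponent would not go to $t$ after one round of the
triangle. Two rounds cost each player $3$. By induction, for $C\ge M$ the
costs of $A$ and $B$ are $(M+2,2)$ if $C-M\equiv2\pmod 3$, and $(1,M)$
otherwise.
\end{example}

This dependence on a remainder is the reason why budgets were set aside
in~\cite{dps17}. If remainders were the only effect, the rule could be
repaired, for instance by averaging over one period. We therefore ask:
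\begin{quote}
\emph{On a fixed graph, is the outcome always an eventually periodic function
of the budget? If not, which sets of budgets can lead to the same outcome?}
\end{quote}
There is some reason to expect periodicity. The players minimize the very
quantity that is limited, and we will see that their equilibrium costs are
bounded independently of $C$. A large budget thus matters only through threats
far from the equilibrium path. It turns out that these threats can carry out
arbitrary computations.

\subsection{Solution Concept}
\label{sec:solcon}

As in~\cite{dps17}, we use the subgame perfect equilibrium found by backward
induction, where an indifferent player chooses what is cheapest for the
opponent. The resulting walk is the \opath. The player to move is the
\emph{decider}, and the other one is the \emph{follower}.

It is convenient to admit \emph{mixed} graphs, which have both directed arcs
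and undirected edges. A \emph{move} $v\to u$, for $v\ne t$, follows an arc
$(v,u)$ or an edge $\{v,u\}$. We assume that $t$ can be reached from every
vertex, since other vertices are never entered.

A \emph{position} is a triple $(v,x,y)\in V\times\Z^2$, where $x$ and $y$ are
the remaining budgets of decider and follower. It is \emph{feasible} if some
walk from $v$ to $t$ costs them at most $x$ and $y$, respectively. Its
\emph{value} $p=(p_d,p_f)$ is the pair of their future costs in equilibrium.
Infeasible positions have value $\top$. Thus $p(t,x,y)=(0,0)$ for $x,y\ge0$,
and for $v\neq t$
\begin{equation}\label{eq:rec}
p(v,x,y)=\lexmin_{v\to u}\ \bigl(c+p_f(u,y,x-c),\ p_d(u,y,x-c)\bigr),
\qquad c=c(v,u).
\end{equation}
The lexicographic minimum ranges over the allowed moves, i.e.\ those for which
$(u,y,x-c)$ is feasible, and equals $\top$ if there are none. We call the
pairs on the right the \emph{options} of the decider. The \emph{outcome} for
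budget $C$ is
\[
o(C):=p(s,C,C).
\]
Its first entry is the cost of $A$ and its second the cost of $B$.

\subsection{Related literature}
\label{sec:lit}

Under (R1) and (R2), Darmann et al.~\cite{dps17} proved PSPACE-completeness
for directed and for undirected bipartite graphs, and gave polynomial
algorithms for acyclic digraphs and cactus graphs. We know of no study of the
budget rule beyond their remark.

Other work admits infinite plays. Boros et al.~\cite{begv24} showed that
two-person shortest path games with positive costs have Nash equilibria in
pure stationary strategies. Brihaye et al.~\cite{bbgrb19} showed that the
constrained existence problem for subgame perfect equilibria in quantitative
reachability games is PSPACE-complete. For energy games, where resources can
also be gained, this problem is undecidable already for two players, see
Brice~\cite{bri26}.

The closest work in terms of technique concerns win/lose games on heaps.
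Larsson and W\"astlund~\cite{lw13} emulated cellular automata by games on two
heaps whose moves depend on the residue of one heap, and then by subtraction
games on more heaps. Fink~\cite{fin12} obtained universal computation in
lattice games on $\N^3$. Both papers derive undecidability results. Building
on~\cite{lw13}, Gurvich and Vyalyi~\cite{gv20} found a fixed subtraction game
whose solution requires exponential time.

Section~\ref{sec:main} borrows two ideas from these papers: winning and losing
positions evaluate the local rule of an automaton~\cite{fin12,lw13}, and a
periodic auxiliary pattern switches off unwanted positions~\cite{fin12}. Their
results do not apply directly here. Our players minimize costs and have no
interest in making the last move, every edge of an undirected graph can be
used in the wrong direction, and an exact characterization requires one step
of the automaton for each unit of budget.

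The sets of integers that a cellular automaton can mark in real time were
studied by Fischer~\cite{fis65} and by Mazoyer and Terrier~\cite{mt99}. We
call them \emph{real-time sets} and define them in Section~\ref{sec:dir}.

\subsection{Our contribution}
\label{sec:content}

In Section~\ref{sec:upper} we show that on every graph the budgets with a
given outcome form a real-time set. The rest of Section~\ref{sec:dir} proves
the converse for directed graphs and budgets $C\ge22$.

Our main result, Theorem~\ref{th:undir} in Section~\ref{sec:remove}, is the
converse for \emph{bipartite undirected} graphs. For every real-time set $X$
there is such a graph, with costs at most $350$, on which for every $C\ge372$
player $A$ pays less than $B$ if and only if $C\in X$. One may take for $X$
the set of primes. For all these budgets the \opath\ is a simple path with at
most five edges.

Two consequences follow. With the budget written in binary, \bspg\ is
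EXPTIME-complete on one fixed bipartite undirected graph
(Section~\ref{sec:exp}), whereas the game under (R1) and (R2) lies in PSPACE
even when the graph is part of the input. Moreover, letting $C$ tend to
infinity does not give a computable solution of the unrestricted game. The
existence of the limit is undecidable, and the limit cannot be computed even
when it is known to exist (Section~\ref{sec:limit}).

Section~\ref{sec:periodic} gives two cases in which the outcome is eventually
periodic: a budget shared by both players, and directed graphs with
vertex-disjoint cycles, such as the graph of Example~\ref{ex:triangle}.

\section{Spe-paths with budgets on directed graphs}
\label{sec:dir}

We start with the model of computation.

\medskip\noindent\textbf{Definition} (real-time set):
\begin{quote}
An \emph{array} (a one-sided cellular automaton) consists of a finite set $Q$
of states containing a blank $\square$, a rule
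$\varphi:(Q\cup\{\#\})\times Q\times Q\to Q$ with
$\varphi(\square,\square,\square)=\square$, and a configuration $z_0:\N\to Q$
with finitely many non-blank cells. It evolves by
\[
z_{n+1}(i)=\varphi\bigl(z_n(i-1),z_n(i),z_n(i+1)\bigr),\qquad z_n(-1):=\#.
\]
A set $X\subseteq\N$ is a \emph{real-time set} if $X=\{n\mid z_n(0)\in F\}$
for some array and some $F\subseteq Q$.
\end{quote}
Fischer~\cite{fis65} proved that the primes form a real-time set, see also
Korec~\cite{kor97}.

\subsection{From graphs to arrays}
\label{sec:upper}

In this subsection $G$ is any mixed graph and $W$ is its largest cost.

\begin{lemma}\label{le:bounded}
Only finitely many different values occur among the positions of $G$.
\end{lemma}

\begin{proof}
Put $\ell_0=2|V|W$ and $\ell_k=2W(\ell_{k-1}+1)$. We show by induction on $k$
that the \opath\ from a feasible position $(v,x,y)$ has at most $\ell_k$ moves
if the least number of moves from $v$ to $t$ is $k$. This suffices, as
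$k<|V|$.

The case $k=0$ is trivial. If $\min\{x,y\}<|V|W$, one player makes fewer than
$|V|W$ moves, so there are at most $\ell_0$ moves in total. Otherwise the
first move of a path with $k$ moves to $t$ is allowed. By induction this
option costs the decider at most $W(\ell_{k-1}+1)$. On the \opath\ the decider
makes at least half of the moves and pays at least $1$ for each. Hence there
are at most $\ell_k$ moves.
\end{proof}

\begin{theorem}\label{th:upper}
For every mixed graph and every set $O$ of outcomes, $\{C\mid o(C)\in O\}$ is
a real-time set.
\end{theorem}

\begin{proof}
Let $P(x,y)=(p(v,x,y))_{v\in V}$, and let $T(x,y)$ be the table with entries
\[
\bigl(P(x-i,y-j),\ P(y-j,x-i)\bigr),\qquad 0\le i,j<W .
\]
By Lemma~\ref{le:bounded} there are finitely many such tables. They will be
the states. Let $\square$ be the table containing only $\top$. The entries for
$t$ show that $T(x,y)=\square$ if and only if $x<0$ or $y<0$.

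We claim that there is a function $\Phi$ with $\Phi(\square,\square)=\square$
and
\[
T(x,y)=\Phi\bigl(T(x-1,y),T(x,y-1)\bigr)\quad\text{for all }(x,y)\ne(0,0).
\]
If both arguments are blank, then $x<0$ or $y<0$, and $T(x,y)$ is blank.
Otherwise $x,y\ge0$. By~\eqref{eq:rec}, $P(x,y)$ is then determined by the
vectors $P(y,x-c)$ for $1\le c\le W$, which appear in $T(x-1,y)$. In the same
way $P(y,x)$ is determined by $T(x,y-1)$. Every other entry of $T(x,y)$
appears in one of the two arguments. This proves the claim.

Now set $z_n(i)=T(n+i,n-i)$ for $n\in\N$ and $i\in\Z$. Then $z_0$ is blank
outside cell $0$, and
\[
z_{n+1}(i)=\Phi\bigl(\Phi(z_n(i-1),z_n(i)),\ \Phi(z_n(i),z_n(i+1))\bigr).
\]
The table $z_n(-1)$ is a fixed rearrangement of $z_n(1)$, so the cells
$i\ge0$ form an array on their own. Finally, $o(C)$ can be read from
$z_C(0)=T(C,C)$.
\end{proof}

\subsection{Threshold games}
\label{sec:threshold}

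For the converse we use an auxiliary win/lose game. A \emph{threshold game} is
a mixed graph $H$ with costs in $\{1,2,3,4\}$. Each vertex is owned by $A$ or
$B$, and each arc or edge joins vertices with different owners. We write
$[a,b]$ for budgets $a$ of $A$ and $b$ of $B$, in this order regardless of who
decides. A move of cost $c$ changes $[a,b]$ to $[a-c,b]$ if it starts in an
$A$-vertex, and to $[a,b-c]$ otherwise.

Each vertex $v$ has \emph{thresholds} $[\alpha_v,\beta_v]$ with entries in
$\{10,\dots,22\}$. It is \emph{open} at $[a,b]$ if $a\ge\alpha_v$ and
$b\ge\beta_v$, and \emph{closed} otherwise. We define
$\sigma_v[a,b]\in\{0,1\}$ recursively by
\begin{equation}\label{eq:sigma}
\sigma_v[a,b]=1\iff
\text{$v$ is open at $[a,b]$ and every move from there leads to $\sigma=0$.}
\end{equation}
One may think of $\sigma=1$ as a loss for the decider.

We extend $H$ to an instance $G(H)$ of \bspg\ in which the loser pays $5$. Add
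a vertex $t$. For each vertex $v$ of $H$, let $\xi$ be its threshold for the
budget of its owner and $\eta$ its other threshold. Add an arc $(v,t)$ of cost
$5$, six new vertices private to $v$, and the following arcs:
\begin{gather*}
v\xrightarrow{\,1\,}g_1\xrightarrow{\,1\,}g_2\xrightarrow{\,\xi-1\,}t,
\qquad g_1\xrightarrow{\,5\,}t,\\
v\xrightarrow{\,1\,}h_1\xrightarrow{\,5\,}h_2\xrightarrow{\,1\,}h_3
\xrightarrow{\,\eta-5\,}t,
\qquad h_2\xrightarrow{\,2\,}t,
\qquad h_1\xrightarrow{\,6\,}h_4\xrightarrow{\,5\,}t .
\end{gather*}
The first gadget tests the budget of the decider, and the second that of the
follower. The second one exploits the fact that the game is not zero-sum: when
the follower is short of money, it becomes cheaper for both players.

\begin{lemma}\label{le:threshold}
Let $(p_d,p_f)$ be the value in $G(H)$ when the owner of a vertex $v$ of $H$
decides in $v$ with budgets $[a,b]$, where $a,b\ge6$.
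\begin{itemize}
\item[(i)] If $\sigma_v[a,b]=1$, the value is $(5,0)$.
\item[(ii)] If $\sigma_v[a,b]=0$, then $p_d\le4$ and $p_f\ge5$. If in addition
$v$ is open, the \opath\ consists of a move $v\to u$ of $H$ and the arc
$(u,t)$.
\end{itemize}
Moreover, $p_d,p_f\le22$ holds in every feasible position of $G(H)$.
\end{lemma}

\begin{proof}
Let $x,y\ge6$ be the budgets of decider and follower. The arc $(v,t)$ gives
the option $(5,0)$. We evaluate the gadgets by~\eqref{eq:rec}.

After $v\to g_1$, the move to $g_2$ is allowed exactly if $x\ge\xi$, and then
it is chosen. So $v\to g_1$ gives the option $(\xi,1)$ if $x\ge\xi$, and
$(1,5)$ if $x<\xi$.

After $v\to h_1\to h_2$, the move to $h_3$ is allowed exactly if $y\ge\eta$,
and then it is chosen. So in $h_1$ the move to $h_2$ gives the option
$(\eta,1)$ if $y\ge\eta$, and $(5,2)$ if $y<\eta$. The move to $h_4$ always
gives $(6,5)$. Since $\eta\ge10$, the move $v\to h_1$ gives the option $(6,6)$
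if $y\ge\eta$, and $(3,5)$ if $y<\eta$.

Every walk from $v$ to $t$ contains an arc of cost at least $5$. Hence
$p_d\le4$ implies $p_f\ge5$. We now use induction on $a+b$. If $v$ is closed,
one of the gadgets gives $p_d\le3$, as required. If $v$ is open, both gadgets
cost the decider at least $6$. Also $a,b\ge10$, so both budgets are still at
least $6$ after a move of $H$. By induction, such a move of cost $c\le4$ gives
the option $(c,5)$ if it leads to $\sigma=1$, and costs the decider at least
$c+5$ if it leads to $\sigma=0$. Comparison with $(5,0)$ proves (i) and (ii).

For the last statement consider any feasible position. In a vertex of $H$ we
have $p_d\le5$, because a decider who can pay more can also take the arc to
$t$. From a gadget vertex no walk costs the decider more than $22$. Finally,
$p_f$ equals $p_d$ of the next position on the \opath.
\end{proof}

\subsection{Main part of the construction}
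\label{sec:main}

We now simulate an array by a threshold game. With Section~\ref{sec:undir} in
mind, we make sure that no arc lies on a closed walk. All feedback therefore
has to run through undirected edges. To prevent their use in the wrong
direction, each vertex of the simulation will be active for only one residue
of $a$ modulo $4$. A single edge suffices to keep track of this residue.

For $\gamma\in\{14,15,16,17\}$ and $\delta\in\{1,3\}$, the \emph{clock}
$(\gamma,\delta)$ consists of an $A$-vertex $k$ with thresholds $[\gamma,10]$,
a $B$-vertex $k'$ with thresholds $[\gamma+\delta-4,10]$, and an edge
$\{k,k'\}$ of cost $4$. No other move of $H$ starts in $k$ or $k'$.

\begin{lemma}\label{le:clock}
Let $a\ge\gamma$. If $b\ge a-4$, then $\sigma_k[a,b]=1$ exactly if
$(a-\gamma)\bmod4<\delta$. If $b\ge a$, then $\sigma_{k'}[a,b]=1$ exactly if
$(a-\gamma)\bmod4\ge\delta$.
\end{lemma}

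\begin{proof}
Let $b\ge a-4$. Then $b\ge10$ and $k$ is open. If $a<\gamma+\delta$, then $k'$
is closed at $[a-4,b]$, so $\sigma_k[a,b]=1$. Otherwise $k'$ is open there,
and \eqref{eq:sigma} gives $\sigma_k[a,b]=\sigma_k[a-4,b-4]$. This is $0$ for
$a<\gamma+4$, and for larger $a$ we apply induction. The second statement
follows from $\sigma_{k'}[a,b]=1-\sigma_k[a,b-4]$.
\end{proof}

\begin{theorem}\label{th:dir}
From an array and a set $F$ defining a real-time set $X$ one can compute a
directed graph such that for all $C\ge22$
\[
o(C)=(2,5)\ \text{ if } C\in X,\qquad o(C)=(5,0)\ \text{ if } C\notin X.
\]
\end{theorem}

\begin{proof}
Choose $m\ge2$ such that $z_{20}$ and $z_{21}$ are blank outside the cells
$0,\dots,m-1$. Group the cells into \emph{blocks}
$Z_n(i)=(z_n(mi),\dots,z_n(mi+m-1))$, and let the block with $i=0$ carry a
mark. Marked and unmarked blocks count as different. Since $m\ge2$, there is a
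function $\psi$ with
\[
Z_{n+2}(0)=\psi\bigl(Z_n(0),Z_n(1)\bigr),\qquad
Z_{n+2}(i)=\psi\bigl(Z_n(i-1),Z_n(i),Z_n(i+1)\bigr)\quad(i\ge1).
\]
A \emph{pattern} $\tau$ is a pair of blocks $(\tau_0,\tau_1)$ with $\tau_0$
marked, or a triple $(\tau_{-1},\tau_0,\tau_1)$ with $\tau_0$ unmarked. It
\emph{occurs} at $(n,i)$ if $Z_n(i+j)=\tau_j$ for all its indices $j$. Because
of the mark, exactly one pattern $\tau$ occurs at each $(n,i)$ with $i\ge0$,
and $Z_{n+2}(i)=\psi(\tau)$.

In the threshold game $H$, budget $a$ will be the time and $b-a$ the number of
a block. Indices $r$ and all congruences are taken modulo $4$. The \emph{core}
of $H$ has the following vertices, all with thresholds $[20,10]$:
\begin{itemize}
\item an $A$-vertex $v(q,j,r)$ for each block $q$, each $j\in\{-1,0,1\}$ and
each $r$,
\item a $B$-vertex $u(\tau,r)$ for each pattern $\tau$ and each $r$.
\end{itemize}
In $v(q,j,r)$, player $A$ claims that the current block is $q$ and has to name
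a pattern that produced it. Player $B$ then challenges one block of that
pattern. Accordingly, for each $\tau$ and $r$ we introduce:
\begin{itemize}
\item a \emph{naming edge} $\{v(\psi(\tau),j,r+2),\,u(\tau,r)\}$ of cost $2$
for each $j\in\{-1,0,1\}$,
\item a \emph{challenging edge} $\{u(\tau,r),\,v(\tau_j,j,r)\}$ of cost $2-j$
for each index $j$ of $\tau$.
\end{itemize}
Next we add all eight clocks and the following arcs of cost $1$:
\begin{itemize}
\item from $v(q,j,r)$ to the vertex $k'$ of the clock $(\gamma,1)$ with
$\gamma\equiv r-1$,
\item from $u(\tau,r)$ to the vertex $k$ of the clock $(\gamma,3)$ with
$\gamma\equiv r+1$.
\end{itemize}
To initialize the simulation we add, for $n\in\{20,21\}$:
\begin{itemize}
\item $B$-vertices $e^1_n$ and $e^2_n$ with thresholds $[n-1,n]$ and
$[n-1,n+1]$,
\item $A$-vertices $e^3_n$ and $e^4_n$ with thresholds $[n,10]$ and $[10,n]$,
\item arcs $(e^1_n,e^3_n)$, $(e^1_n,e^4_n)$ and $(e^2_n,e^3_n)$ of cost $1$,
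\item arcs of cost $1$ from $v(q,j,r)$ to $e^1_n$ if $q=Z_n(0)$, and to
$e^2_n$ if $q$ is the unmarked blank block.
\end{itemize}
Finally, $s$ is an $A$-vertex with thresholds $[10,10]$. It has an arc of cost
$2$ to every $u(\tau,r)$ for which the first cell of $\psi(\tau)$ lies in $F$.

Lemma~\ref{le:clock}, applied at $[a-1,b]$ for $k'$ and at $[a,b-1]$ for $k$,
yields the following.
\begin{quote}
\textbf{(Observation 1)} Consider a core vertex with index $r$ at $[a,b]$,
where $a\le b$. If $a<20$ or $a\not\equiv r$, it has $\sigma=0$. Otherwise the
move to its clock leads to $\sigma=0$.
\end{quote}
The vertices $e^3_n$ and $e^4_n$ have no moves, so they have $\sigma=1$
exactly when they are open. This gives a second observation.
\begin{quote}
\textbf{(Observation 2)} At $[a-1,b]$, vertex $e^1_n$ has $\sigma=1$ exactly
if $a=b=n$, and $e^2_n$ has $\sigma=1$ exactly if $a=n<b$.
\end{quote}

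\noindent\textbf{Claim.} For all $n\ge20$ and $i\ge0$:
\begin{itemize}
\item[(a)] $\sigma_{v(q,j,r)}[n,n+i]=1$ if and only if $n\equiv r$ and
$Z_n(i)\ne q$,
\item[(b)] $\sigma_{u(\tau,r)}[n,n+i+2]=1$ if and only if $n\equiv r$ and
$\tau$ occurs at $(n,i)$.
\end{itemize}

\noindent\textbf{Proof of claim.} We use induction on $n$ and prove (a) before
(b). The vertices in question are open. By Observation~1 we may assume
$n\equiv r$ and ignore the moves to clocks.

(a) A challenging edge leads from $v(q,j,r)$ to a vertex with index $r$ at
$[n-2+j,n+i]$. Since $n-2+j\not\equiv r$, Observation~1 gives $\sigma=0$
there. It remains to consider the naming edges, which lead to the vertices
$u(\tau,r-2)$ with $\psi(\tau)=q$ at $[n-2,n+i]$, and the arcs to the
initializing vertices. We have to show that one of these moves leads to
$\sigma=1$ exactly if $Z_n(i)=q$.

\emph{Case I: $n\le21$.} The naming edges lead to closed vertices. For the
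arcs the statement follows from Observation~2, since $Z_n(i)$ is the unmarked
blank block for all $i\ge1$.

\emph{Case II: $n\ge22$.} The arcs lead to $\sigma=0$ by Observation~2. By (b)
for $n-2$, a naming edge leads to $\sigma=1$ exactly if its pattern occurs at
$(n-2,i)$. Such an edge exists if and only if $Z_n(i)=q$.

(b) A naming edge leads from $u(\tau,r)$ to a vertex with index $r+2$ at
$[n,n+i]$, which has $\sigma=0$ by Observation~1. The challenging edge with
index $j$ leads to $v(\tau_j,j,r)$ at $[n,n+i+j]$. If $i+j\ge0$, then by (a)
it leads to $\sigma=0$ exactly if $Z_n(i+j)=\tau_j$. This proves (b) unless
$i=0$ and $\tau$ is a triple. In that case $\tau$ does not occur, as
$\tau_0\ne Z_n(0)$. The edge with index $0$ then leads to $\sigma=1$, so
$u(\tau,r)$ has $\sigma=0$ whatever happens for $j=-1$. This proves the claim.

\medskip
Now let $C\ge22$. The moves from $s$ at $[C,C]$ lead to budgets $[C-2,C]$. By
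(b) with $n=C-2$ and $i=0$, we have $\sigma_s[C,C]=0$ exactly if
$z_C(0)\in F$, that is, if $C\in X$. Since $s$ is open and all its moves in
$H$ cost $2$, Lemma~\ref{le:threshold} gives the stated outcomes on $G(H)$.
Replacing each edge by two opposite arcs does not change the game.
\end{proof}

\section{Spe-paths with budgets on undirected graphs}
\label{sec:undir}

Under (RB) the players may walk back and forth along an edge. Such a detour
changes the budgets and can thereby change who loses, so it may well pay off.
We will make every backward step along a former arc more expensive, for both
players, than anything that is at stake.

\subsection{Removing the directions}
\label{sec:remove}

\begin{theorem}\label{th:undir}
From an array and a set $F$ defining a real-time set $X$ one can compute a
bipartite undirected graph with costs in $\{1,\dots,350\}$ such that for all
$C\ge372$
\[
o(C)=(352,355)\ \text{ if } C\in X,\qquad
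o(C)=(355,350)\ \text{ if } C\notin X.
\]
For these budgets the \opath\ is a simple path with at most five edges.
\end{theorem}

\begin{proof}
Starting the array from $z_{350}$ shows that $\{n\in\N\mid n+350\in X\}$ is a
real-time set. Let $G=G(H)$ be the mixed graph built for this set in the proof
of Theorem~\ref{th:dir}. We assign levels $\lambda$ to its vertices:
\begin{center}
\begin{tabular}{c|cccccccc}
vertices & $t$ & $g_2,h_3,h_4$ & $g_1,h_2$ & $h_1$ & $k,k',e^3_n,e^4_n$
 & $e^1_n,e^2_n$ & core & $s$\\ \hline
$\lambda$ & 0&1&2&3&4&5&6&7
\end{tabular}
\end{center}
Every edge stays within a level and every arc leads to a lower level. In the
gadgets of a vertex $v$, give $g_2,h_2,h_4$ to the owner of $v$ and
$g_1,h_1,h_3$ to the other player. Then every arc or edge not incident to $t$
joins vertices with different owners.

Replace each arc $(v,u)$ of cost $c$ by an undirected path from $v$ to $u$.
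With $D=25(\lambda(v)-\lambda(u))$, its edges have, in this order, the costs
\[
2D+c,\ 2D\quad\text{if $v$ is a $B$-vertex and $u=t$},\qquad\quad
D+c,\ 2D,\ D\quad\text{otherwise}.
\]
The resulting undirected graph $G'$ is bipartite, with $t$ on the side of the
$B$-vertices, and its largest cost is $350$. We call the summand $D$ or $2D$
of a new edge its \emph{padding}. A move along a new edge is \emph{forward} if
it follows the direction of the former arc, and \emph{backward} otherwise. Let
$\vec G$ be the mixed graph obtained from $G'$ by forbidding backward moves.

We compare the three games by a potential, as in the usual reweighting of
shortest path problems (see e.g.~\cite{joh77}). Put
$\pi(v)=(\pi_d(v),\pi_f(v))=(50\lambda(v),50\lambda(v))$ for the vertices of
$G$. On each new path both players pay a total padding of $2D$. Hence $\pi$
extends to the inner vertices in such a way that every forward move $w\to w'$
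with padding $\ell$ satisfies
\begin{equation}\label{eq:pot}
\pi_d(w)=\ell+\pi_f(w'),\qquad \pi_f(w)=\pi_d(w').
\end{equation}
Define the \emph{excess} of an arbitrary move $w\to w'$ of cost $c'$ as
$c'+\pi_f(w')-\pi_d(w)$ for the moving player and as $\pi_d(w')-\pi_f(w)$ for
the other one. These terms telescope. On a walk from $w$ to $t$, each player
thus pays its entry of $\pi(w)$ plus the sum of its excesses.
By~\eqref{eq:pot} and the choice of levels, the excesses are
\begin{itemize}
\item $(c',0)$ for a move along an edge of $G$,
\item $(c'-\ell,0)$ for a forward move with padding $\ell$,
\item $(c',\ell)$ for a backward move with padding $\ell$.
\end{itemize}
Since $c'\ge\ell\ge25$ on new edges, we obtain the following.
\begin{quote}
\textbf{(Observation 3)} A walk from $w$ to $t$ containing a backward move
costs the decider at least $\pi_d(w)+25$ and the follower at least
$\pi_f(w)+25$.
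\end{quote}

In $\vec G$ there is no choice in the inner vertices of the new paths, and the
excesses of a walk add up to the costs of the corresponding walk in $G$. So
the game on $\vec G$ is the game on $G$ with budgets and values shifted by
$\pi$. In particular, by Lemma~\ref{le:threshold}, every feasible position
$(w,x,y)$ of $\vec G$ has a value of at most $\pi(w)+(22,22)$ in each entry.
Taking large budgets, we see that from every vertex $w$ some walk of $\vec G$
reaches $t$ within these costs.

We show by induction on $x+y$ that each position $(w,x,y)$ with $x,y\ge0$ has
the same value in $G'$ as in $\vec G$. By induction, the moves of $\vec G$
give the same options in both games. If no backward move is allowed, we are
done. If one is allowed, Observation~3 gives $x\ge\pi_d(w)+25$ and
$y\ge\pi_f(w)+25$. The position is then feasible in $\vec G$, so the decider
has an option of cost at most $\pi_d(w)+22$. A backward move costs at least
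$\pi_d(w)+25$ and is not chosen.

Since $\pi(s)=(350,350)$, the outcome on $G'$ for budget $C$ is the outcome on
$G$ for budget $C-350$, increased by $(350,350)$. This gives the stated
outcomes. By Lemma~\ref{le:threshold} the \opath\ in $G$ is $s\to t$ or
$s\to u(\tau,r)\to t$. In $G'$ these paths have three and five edges.
\end{proof}

Theorems~\ref{th:upper}, \ref{th:dir} and~\ref{th:undir} together answer the
question from the introduction.

\begin{coro}\label{co:char}
Up to finitely many elements in each set, the following three families of
subsets of $\N$ coincide:
\begin{itemize}
\item[(i)] the real-time sets,
\item[(ii)] the sets $\{C\mid o(C)=\omega\}$, over all directed graphs and all
outcomes $\omega$,
\item[(iii)] the same sets over all bipartite undirected graphs with costs at
most $350$.
\end{itemize}
\end{coro}

With Fischer's theorem~\cite{fis65} we obtain a concrete case.

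\begin{coro}\label{co:primes}
There is a bipartite undirected graph on which, for every budget $C\ge372$,
player $A$ pays less than player $B$ if and only if $C$ is prime.
\end{coro}

\noindent\textbf{Remark.} The proofs of Lemma~\ref{le:threshold} and
Theorem~\ref{th:undir} discard an option only when it is strictly more
expensive for the decider. The outcomes in Theorems~\ref{th:dir}
and~\ref{th:undir} therefore do not depend on how ties are broken.

\subsection{$\sf EXPTIME$-completeness}
\label{sec:exp}

The decision problem of~\cite{dps17} takes the following form under (RB).
\begin{quote}
\bspg:\\
GIVEN: A graph with costs, vertices $s$ and $t$, and integers $C$, $C_A$,
$C_B$, with all numbers in binary.\\
QUESTION: Is $o(C)\ne\top$, with first entry at most $C_A$ and second entry at
most $C_B$?
\end{quote}

\begin{theorem}\label{th:exp}
\bspg\ is $\sf EXPTIME$-complete. This holds even for one fixed bipartite
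undirected graph with fixed costs and fixed $s,t,C_A,C_B$, so that the only
input is $C$ in binary.
\end{theorem}

\begin{proof}
Evaluating~\eqref{eq:rec} on $|V|(C+1)^2$ positions takes exponential time.
For hardness we let an array process all inputs of a hard language, as Gurvich
and Vyalyi~\cite{gv20} do. Here each answer has to appear in cell $0$ at a
known time.

Let $K\subseteq\{0,1\}^*$ be EXPTIME-complete and decided by a one-tape Turing
machine in time $O(2^{|w|^e})$, for an integer $e\ge1$. Encode a word $w$ by
the integer $\kappa(w)$ whose binary expansion is $1w1$ followed by $2|w|^e$
zeros. Then $2^{|w|^e}\le\sqrt{\kappa(w)}$. Hence some machine with a one-way
infinite tape performs the following routine in $O(\sqrt k)$ steps. Starting
in cell $0$ with $k-1$ written in binary, it replaces this number by $k$,
decides whether $k=\kappa(w)$ for some $w\in K$, clears its workspace, and
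waits in cell $0$ with the answer in its state.

An array can simulate this machine step by step on one track. On a second
track, a signal runs at speed $1$ from cell $0$ to a marker and back, and
moves the marker one cell to the right on each visit. Round $k$, in which the
marker is met in cell $k$, takes $2k$ steps. The routine is restarted at the
beginning of each round. There is a $k_0$ such that for all $k\ge k_0$ it
finishes before round $k$ ends.

Let $z_0$ be the configuration at the start of round $k_0$, with $k_0-1$ on
the tape. Let $F$ consist of the states in which the signal is present and the
machine waits with a positive answer. Round $k$ ends at time
$C(k)=k(k+1)-k_0(k_0-1)$. So the real-time set $X$ of this array satisfies
\[
w\in K\iff C(\kappa(w))\in X
\]
whenever $\kappa(w)\ge k_0$. Take the graph of Theorem~\ref{th:undir} for $X$,
and set $C_A=352$ and $C_B=355$. After a correction on finitely many words,
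$w\mapsto C(\kappa(w))$ is a polynomial time reduction from $K$.
\end{proof}

By the time hierarchy theorem, no algorithm determines the outcome on this
graph in time polynomial in $\log C$.

\subsection{The limit for large budgets}
\label{sec:limit}

A natural way to remove the arbitrary choice of $C$ is to pass to
$\lim_{C\to\infty}o(C)$. This limit exists exactly if $o$ is eventually
constant.

\begin{theorem}\label{th:limit}
The following holds already for bipartite undirected graphs with costs at most
$350$.
\begin{itemize}
\item[(i)] It is $\Sigma^0_2$-complete, and hence undecidable, whether $o$ is
eventually constant. The same is true of the question whether $o$ is
eventually periodic.
\item[(ii)] No algorithm computes $\lim_{C\to\infty}o(C)$ for all instances in
which this limit exists.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $o(C)$ is computable, both properties are in $\Sigma^0_2$. It is
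$\Sigma^0_2$-complete to decide whether a given recursively enumerable set is
finite~\cite{soa87}. Let a machine with a one-way infinite tape enumerate the
set. After finding the $k$-th distinct element, it idles for at least $k$
steps and then visits cell $0$ in a special state for one step. The times of
these visits form a real-time set $X$.

If the given set is finite, so is $X$. Otherwise $X$ is infinite with
unbounded gaps, and thus not eventually periodic. On the graph of
Theorem~\ref{th:undir}, $o$ is eventually constant in the first case and not
eventually periodic in the second.

(ii) Modify a given machine so that, on halting, it moves to cell $0$ and
stays there in a special state forever. The resulting set $X$ is cofinite if
the machine halts and empty otherwise. The limit is $(352,355)$ in the first
case and $(355,350)$ in the second. Computing it would solve the halting
problem.
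\end{proof}

\section{Periodic cases and some observations}
\label{sec:periodic}

Our construction uses two separate budgets and cycles that meet each other.
Both features are necessary. For a \emph{shared budget}, change (RB) so that
the sum of both players' costs must be at most $C$.

\begin{theorem}\label{th:shared}
With a shared budget, the outcome is eventually periodic in $C$ on every mixed
graph.
\end{theorem}

\begin{proof}
Positions are now pairs $(v,x)$. The proof of Lemma~\ref{le:bounded} applies
with the two cases $x<|V|W$ and $x\ge|V|W$. So the vectors
$(p(v,x))_{v\in V}$ range over a finite set. For $x\ge0$, each of them is a
fixed function of the $W$ preceding ones. Hence their sequence is eventually
periodic.
\end{proof}

We return to separate budgets.

\begin{theorem}\label{th:disjoint}
If $G$ is directed and no two distinct simple directed cycles of $G$ share a
vertex, then $o$ is eventually periodic.
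\end{theorem}

\begin{proof}
Call a function with finite range \emph{definable} if each of its fibers is
definable in Presburger arithmetic. We use two standard consequences of
quantifier elimination (see~\cite{haa18}). A definable function on $\Z^2$
depends only on the residues of its arguments modulo some $m$ and on the signs
of finitely many affine functions. A function on $\N$ with finite range is
definable exactly if it is eventually periodic. It thus suffices to show that
$p(v,\cdot,\cdot)$ is definable for each vertex $v$.

Delete the arcs leaving $t$. Each strong component is a single vertex or a
cycle, and we treat the components in reverse topological order. For a vertex
on no cycle the statement follows from~\eqref{eq:rec}.

Let $v$ lie on a cycle, and let $\Omega$ be the finite set of all values,
including $\top$. Two rounds of the cycle lead back to $v$ with the same
decider, and reduce the budgets $\mathbf x=(x,y)$ by a fixed vector
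$\mathbf d$ with positive entries. Applying~\eqref{eq:rec} along these two
rounds gives
\[
p(v,\mathbf x)=\Gamma_{\mathbf x}\bigl(p(v,\mathbf x-\mathbf d)\bigr)
\]
for a map $\Gamma_{\mathbf x}:\Omega\to\Omega$. (A result outside $\Omega$
cannot arise for the true argument and is replaced by $\top$.) This map is
determined by the values of previously treated vertices at finitely many fixed
translates of $(x,y)$ and $(y,x)$. Hence $\mathbf x\mapsto\Gamma_{\mathbf x}$
is definable, say with modulus $m$ and $r$ affine functions.

For $x<0$ we have $p(v,\mathbf x)=\top$, and so for $x\ge0$
\[
p(v,\mathbf x)=\Gamma_{\mathbf x}\circ\Gamma_{\mathbf x-\mathbf d}\circ
\cdots\circ\Gamma_{\mathbf x-x\mathbf d}\,(\top).
\]
Along this progression each of the $r$ signs changes at most twice. The
sequence of maps therefore splits into at most $2r+1$ intervals, each with
period $m$. The endpoints and the first $m$ terms of each interval are
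definable from $\mathbf x$. The maps $\Omega\to\Omega$ form a finite monoid.
So, once the first $m$ terms are fixed, the composition over an interval is an
eventually periodic function of its length. Hence each of these boundedly many
compositions is definable, and so is $p(v,\mathbf x)$.
\end{proof}

In the graphs of Theorem~\ref{th:undir} every cycle is even, so none of them
exchanges the roles of the players, and none is traversed on the \opath. They
affect the outcome only because they would use up budget.

Theorem~\ref{th:disjoint} does not cover all cactus graphs, whose cycles may
share a vertex. Under (R1) and (R2) these graphs admit a quadratic
algorithm~\cite{dps17}. We leave open whether their outcomes under (RB) are
eventually periodic.

\end{document}
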